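# On the $L_2$-Approach to Semilinear Parabolic Control Problems: Necessary and Sufficient Conditions on the Non-linearity

Claude

*Autonomous unpublished manuscript*

We consider the heat equation in a smooth bounded domain of $\mathbb R^n$ with a non-linearity $g\in C^1(\mathbb R)$ and an additive $L_2$-control. Both act either in the Neumann boundary condition ($n\ge2$, $d=n+1$) or in the domain ($n\ge3$, $d=n/2+1$). The state depends locally Lipschitz continuously on the control, in the norm $L_{2d/(d-2)}$ of the linear theory, if and only if
$$g'(\xi)\le C\big(1+|\xi|^{2/(d-2)}+|g(\xi)|^{2/d}\big).$$
No lower bound for $g'$ is needed. Under this condition the control-to-state mapping is continuously Fréchet differentiable in the usual $L_2$-norms, and Pontryagin's principle holds for costs differentiable in these norms, although the states may be unbounded. For the $L_2$-norms the condition can be relaxed by logarithmic factors at most. We find these factors exactly under a sign condition on $g$, for $n\ge4$ in the boundary case and $n\ge5$ in the distributed case.

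## 1. Introduction

We determine which non-linearities allow a parabolic control problem to be treated with square integrable controls. For linear systems $L_2$ is the natural setting. TRÖLTZSCH [14] gave it up because it seemed to demand too much of a non-linear boundary condition, and worked with bounded controls and continuous states. The later theory largely kept to bounded states, with controls in $L_s$, where $s>n+1$ on the boundary and $s>n/2+1$ in the domain; see CASAS [6], RAYMOND and ZIDANI [12], and [15]. Work with less integrable data usually imposes two-sided power bounds of subcritical or critical order, as in [1, 2].

Closest to our subject is the paper of CASAS and WACHSMUTH [7]. For distributed control and $g'$ bounded above they solve the state equation for all $L_2$-controls. They regard the lack of differentiability in $L_2$ as the main obstacle, and avoid it by proving that the optimal controls of a tracking problem with a sufficiently integrable target are bounded. Differentiability with respect to initial data is likewise named as an obstacle in supercritical problems by KOSTIANKO, SUN and ZELIK [10]. LAISTER, ROBINSON, SIERŻĘGA and VIDAL-LÓPEZ [11] characterized the non-decreasing sources which admit local solutions for all initial data in a Lebesgue space. We know of no characterization for the dependence on controls.

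Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^\infty$-boundary $\Gamma$. Put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$, and fix $w_0\in L_\infty(\Omega)$ and $g\in C^1(\mathbb R)$. We study the *boundary case* ($n\ge2$)
$$w_t=\Delta w\ \text{ in }Q,\qquad \partial w/\partial n=g(w)+u\ \text{ on }\Sigma,\qquad w(0)=w_0, \tag{1.1}$$
and the *distributed case* ($n\ge3$)
$$w_t=\Delta w+g(w)+u\ \text{ in }Q,\qquad \partial w/\partial n=0\ \text{ on }\Sigma,\qquad w(0)=w_0. \tag{1.2}$$
Put $\Lambda=\Gamma$, $d=n+1$ for (1.1), and $\Lambda=\Omega$, $d=n/2+1$ for (1.2). In both cases let
$$D=(0,T)\times\Lambda,\qquad q=\frac{2d}{d-2}.$$
For $g=0$ a control in $L_2(D)$ produces a state in $L_q(D)$, and $q$ is the exponent dictated by scaling. We shall use the following conditions, each required with some constant $C$ for all $\xi\in\mathbb R$:
$$g'(\xi)\le C\big\{1+|\xi|^{2/(d-2)}+|g(\xi)|^{2/d}\big\}, \tag{G$_0$}$$
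$$g'(\xi)\le C\big\{1+[\xi^2\log(e+|\xi|)]^{1/(d-2)}+[g(\xi)^2\log(e+|g(\xi)|)]^{1/d}\big\}, \tag{G$_1$}$$
$$g(\xi)\operatorname{sign}\xi\le C(1+|\xi|). \tag{S}$$

Our results are as follows.

* Among all $g\in C^1(\mathbb R)$, condition (G$_0$) is necessary and sufficient for locally Lipschitz dependence of $w\in L_q(D)$ on $u\in L_2(D)$ (Theorem 2).
* Condition (G$_1$) is necessary for locally Lipschitz dependence in the $L_2$-norms of the state. Under (S), and for $n\ge4$ in (1.1) or $n\ge5$ in (1.2), it is also sufficient (Theorem 3).
* In both sufficient cases the dependence is of class $C^1$ in the $L_2$-norms (Theorem 1), and the minimum principle holds (Theorem 4).

For (1.1) with $n=3$, condition (G$_0$) reads $g'\le C(1+|\xi|+|g|^{1/2})$. It admits the Stefan–Boltzmann law $-|\xi|^3\xi$, the source $\xi^2$, and $-\sinh\xi+\sin\xi^2$. The bounded function $\sin\xi^3$ violates even (G$_1$).

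We treat one autonomous non-linearity at a time. In the two lowest dimensions of each case a logarithmic gap remains for the $L_2$-norms of the state, though not for the $L_q$-norm.

Throughout, $\|\cdot\|_p$ is the norm of $L_p(D)$ and $\|\cdot\|_{a,s}$ that of $L_a(0,T;L_s(\Lambda))$. We write $p'$ for the conjugate exponent and define $p^*$ by $1/p^*=1/p-1/d$, so that $2^*=q$. Further, $z^\pm=\max(\pm z,0)$, $\operatorname{sign}0=0$, and $1_E$ is the characteristic function of $E$. The letter $C$ denotes generic constants.

## 2. The variation of constants formula and its majorants

Let $S(t)$ be the Neumann heat semigroup and $\mathcal G$ its Green function. It is symmetric, has integral one over $\Omega$, and on bounded time intervals it satisfies (see [8])
$$0\le\mathcal G(x,y,t)\le Ct^{-n/2}\exp(-c|x-y|^2/t),\qquad x,y\in\overline\Omega. \tag{2.1}$$
With $dy$ the surface or volume element of $\Lambda$, put
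$$(Kb)(t,x)=\int_0^t\int_\Lambda\mathcal G(x,y,t-s)\,b(s,y)\,dy\,ds.$$
Let $\nu=\dim\Lambda$ and $\alpha=(n-\nu)/2$. Then $d=(1+\nu/2)/(1-\alpha)$, and (2.1) and Young's inequality give
$$\Big\|\int_\Lambda\mathcal G(\cdot,y,t)\varphi(y)\,dy\Big\|_{L_r(\Lambda)}\le Ct^{-\alpha-\frac\nu2(\frac1m-\frac1r)}\|\varphi\|_{L_m(\Lambda)},\qquad1\le m\le r\le\infty. \tag{2.2}$$

Thus $K$ is a weakly singular Volterra operator in every $L_p(D)$. For bounded $B$ the operator $I-KB$ is inverted by its Neumann series. The Hardy–Littlewood–Sobolev inequality [13] in $t$ yields
$$\|Kb\|_{p^*}\le C\|b\|_p,\qquad1<p\le2. \tag{2.3}$$
Moreover, $K$ maps $L_1(D)$ continuously into $C([0,T];L_1(\Omega))$, and
$$\int_\Omega(Kb)(T)\,dx=\int_Db. \tag{2.4}$$

We regard $z=S(\cdot)z_0+Kb$ both as a function on $D$ and as an element of $C([0,T];L_1(\Omega))$. Inequalities between such functions are meant in both senses. The $L_2$-norms of the state are those of
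$$Y=L_2(D)\times C([0,T];L_2(\Omega)).$$

There is $p_0\in(1,2)$ such that
$$K:L_p(D)\to Y\ \text{ is compact for }p\ge p_0. \tag{2.5}$$
Indeed, by the semigroup property and (2.2), the operator in (2.2) maps $L_p(\Lambda)$ into $L_2(\Omega)$ with squared norm at most $Ct^{-\alpha-\nu(1/p-1/2)}$ for $p\le2$. So for $p$ close to $2$, the operator $K$ is the norm limit of the operators with continuous kernels obtained by cutting off $\mathcal G$ near $t=0$.

If $|Kb|\le Kf$ with $b\in L_1(D)$ and $f\in L_{p_0}(D)$, then $Kb\in Y$ by dominated convergence, and $\|Kb\|_Y\le C\|f\|_{p_0}$. If $d\ge7/2$, then $q>(d-2)'$, and we take $p_0$ so close to $2$ that also $p_0^*>(d-2)'$. We fix $p_0<p_1<p_2<2$.

A *state* for $u\in L_2(D)$ is a function $w\in L_q(D)$ with $g(w)\in L_1(D)$ and
$$w=S(\cdot)w_0+K(g(w)+u). \tag{2.6}$$
Let $\mathcal U$ be the set of controls which have a state. A bounded control with a bounded state is called *regular*; this is the setting of [14]. Its bounded state is unique. For example, $u=-g(S(\cdot)w_0)$ is regular.

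The first lemma collects classical tools, among them KATO's inequality [9] and the domination principle of potential theory.

**Lemma 1:** (i) *Let $z=S(\cdot)z_0+Kb$ with $z_0\in L_\infty(\Omega)$ and $b\in L_1(D)$. If $j\in C^1(\mathbb R)$ is convex and $j'$ is bounded, then $j(z)\le S(\cdot)j(z_0)+K(j'(z)b)$. Also*
$$z^+\le S(\cdot)z_0^++K(1_{\{z>0\}}b),\qquad|z|\le S(\cdot)|z_0|+K(b\operatorname{sign}z). \tag{2.7}$$

(ii) *If $0\le b,f\in L_1(D)$ and $Kb\le Kf$ a.e. on $\{b>0\}$, then $Kb\le Kf$.*

(iii) *Let $P_i=c_i+Kb_i$ with constants $c_i\ge1$ and $0\le b_i\in L_1(D)$. For $0<\theta<1$ the function $P=P_1^\theta P_2^{1-\theta}$ satisfies*
$$P\ge K\big(\theta Pb_1/P_1+(1-\theta)Pb_2/P_2\big)\quad\text{on }D.$$

**Proof:** For smooth $j$ and smooth compactly supported data, $j(z)$ solves the problem with data $j(z_0)$, $j'(z)b$ and the additional interior source $-j''(z)|\nabla z|^2\le0$. Approximation gives the first assertion. Letting $j'$ tend pointwise to $1_{(0,\infty)}$ or to the sign function gives (2.7).

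For (ii), apply (2.7) to $z=K(b-f)$ and note that $1_{\{z>0\}}b=0$. Assertion (iii) follows for smooth $b_i$ like (i), since the geometric mean is concave. In general it follows by Fatou's lemma. ∎

For measurable $V\ge0$ define, first on non-negative functions,
$$N_V=\sum_{j\ge0}(VK)^j,\qquad R_V=KN_V,\qquad\text{so that}\quad N_V=I+VR_V.$$
These operators increase with $V$. We call $V$ *moderate with bound $M$* if $N_V$ maps $L_2(D)$ into $L_{p_2}(D)$ and $L_{p_1}(D)$ into $L_{p_0}(D)$, with norms at most $M$.

**Lemma 2:** (i) *Let $V$ be moderate, let $z,f\ge0$, and let $Vz,f\in L_{p_1}(D)$. If $z\le K(Vz+f)$ on $D$, then $Vz+f\le N_Vf$.*

(ii) *Let $1<a\le s$, $\frac1a+\frac\nu{2s}=1-\alpha$, $1<p\le2$ and $p^*>a'$. Then*
$$\|R_Vf\|_{p^*}\le C\exp\big(C\|V\|_{a,s}^a\big)\|f\|_p. \tag{2.8}$$
*In particular ($a=s=d$), every $0\le V\in L_d(D)$ is moderate, with a bound depending only on $\|V\|_d$.*

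**Proof:** (i) The function $\varrho=Vz+f$ satisfies $\varrho\le f+VK\varrho$. Hence $\varrho\le N_Vf+(VK)^j\varrho$ for every $j$. The last term tends to zero a.e., because $N_V\varrho<\infty$ a.e.

(ii) By monotone convergence we may assume that $V$ is bounded. Put $r=p^*$. By (2.2),
$$\|K(Vz)(t)\|_{L_r(\Lambda)}\le C\int_0^t(t-\tau)^{-1+1/a}\|V(\tau)\|_{L_s(\Lambda)}\|z(\tau)\|_{L_r(\Lambda)}\,d\tau .$$
The Hardy–Littlewood–Sobolev inequality therefore gives $\|K(Vz)\|_r\le C_*\|V\|_{a,s}\|z\|_r$.

Divide $(0,T)$ into $J\le1+(2C_*\|V\|_{a,s})^a$ consecutive intervals, on each of which the norm of $V$ is at most $1/(2C_*)$. Let $x_i$ be the $L_r$-norm of $z=R_Vf=Kf+K(Vz)$ on the $i$-th interval. Then $x_i\le\|Kf\|_r+\frac12\sum_{j\le i}x_j$, whence $\sum x_i\le2^{J+1}\|Kf\|_r$. Now use (2.3). ∎

## 3. Solvability of the state equation

Let $\sigma\in\{0,1\}$ indicate which condition (G$_\sigma$) is considered. Put
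$$\ell(s)=\log^\sigma(e+|s|),\qquad\gamma(s)=(s^2\ell(s))^{1/d},\qquad\omega(\xi)=1+(|\xi|^d\ell(\xi))^{1/(d-2)}.$$
Up to constant factors,
$$\gamma(\omega(\xi))\asymp1+(\xi^2\ell(\xi))^{1/(d-2)}\asymp\frac{\omega(\xi)}{1+|\xi|}. \tag{3.1}$$
Hence (G$_\sigma$) means $g'\le C\gamma(\omega+|g|)$. Since $\gamma$ is sublinear and $\gamma(s)\le2\gamma(s/\omega)\gamma(\omega)$, we have for each $\varepsilon>0$
$$\gamma(s)\le\frac{\varepsilon s}{1+|\xi|}+C_\varepsilon\gamma(\omega(\xi)),\qquad s\ge0,\ \xi\in\mathbb R. \tag{3.2}$$
We also need the envelope
$$\hat g(\xi)=\omega(\xi)+\max\{|g(s)|:s\text{ between }0\text{ and }\xi\}.$$
The test function in the next proof goes back to BREZIS and STRAUSS [4].

**Lemma 3:** *Let $g$ be locally Lipschitz with*
$$g'\le C_0\gamma(\hat g)\quad\text{a.e.} \tag{3.3}$$
*Then, with $C_1$ depending on $g$ only through $C_0$ and $g(0)$,*
$$g(\xi)\operatorname{sign}\xi\le C_1\omega(\xi)-\tfrac12\hat g(\xi). \tag{3.4}$$
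*In particular $\hat g\le2C_1\omega+2|g|$, so (3.3) and* (G$_\sigma$) *are equivalent. Every state satisfies*
$$\|\hat g(w)\|_p\le C\big(1+\|\omega(w)\|_p+\|u\|_p\big),\qquad1<p\le2. \tag{3.5}$$

**Proof:** By symmetry let $\xi>0$. For $0\le s\le s'\le\xi$, formulas (3.1)–(3.3) give
$$g(s')-g(s)\le C_0\,\xi\,\gamma(\hat g(\xi))\le\tfrac14\hat g(\xi)+C\omega(\xi).$$
Apply this to the pairs $(0,s)$ and $(s,\xi)$. We obtain $|g(s)|\le g(\xi)^-+\frac14\hat g(\xi)+C\omega(\xi)$, and therefore $\hat g(\xi)\le\frac43g(\xi)^-+C\omega(\xi)$. This proves (3.4) if $g(\xi)\le0$. If $g(\xi)>0$, then $g(\xi)\le\hat g(\xi)\le C\omega(\xi)$, and (3.4) holds again.

Let $l$ be an upper bound for $\hat g$ on $\{|\xi|\le\|w_0\|_{L_\infty}\}$. For $i\in\mathbb N$ put
$$\beta=\min\{(\hat g-l)^+,i\},\qquad j(\xi)=\int_0^\xi\beta(s)^{p-1}\operatorname{sign}s\,ds.$$
Then $j$ is convex, $j\ge0$ and $j(w_0)=0$. Lemma 1, (2.4) and (3.4) yield
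$$0\le\int_Dj'(w)(g(w)+u)\le\int_D\beta(w)^{p-1}\big(C_1\omega(w)+|u|-\tfrac12\beta(w)\big).$$
Use Hölder's inequality and let $i\to\infty$. ∎

Since $w\in L_q(D)$, the right-hand side of (3.5) is finite for $p<2$. If $\sigma=0$, it is finite for $p=2$ as well.

If $g$ satisfies (3.3), so do its truncations $g_k(\xi)=g(\max\{-k,\min\{k,\xi\}\})$, with their own envelopes and the same $C_0$. Thus (3.5) holds uniformly in $k$. For $g_k$ every control has a unique state, by the contraction principle. We shall repeatedly use the following fact.

**(C)** *Assume* (G$_\sigma$). *Let $u_k\rightharpoonup u$ in $L_2(D)$, and let $w_k$ be corresponding states for $g_k$ (or for $g$) which are bounded in $L_q(D)$. Then a subsequence converges in $Y$ to a state for $g$ and $u$.*

Indeed, the non-linear terms are bounded in $L_{p_0}(D)$ by (3.5). By (2.5) a subsequence of $w_k$ converges in $Y$ and a.e., and this identifies the weak limit of the non-linear terms.

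For $\sigma=1$ the coefficients which occur need not belong to $L_d(D)$, and we have to allow a loss of integrability. Estimates with loss are familiar from transport equations; compare [3].

**Lemma 4:** *Let $\sigma=1$, and let $n\ge4$ in the boundary case and $n\ge5$ in the distributed case. Fix $A>0$ and $W=c_0+Kf$, where $c_0\ge1$ and $1\le f\in L_2(D)$. Let $h\ge0$ run through a family which is bounded in every $L_p(D)$, $p<2$, and satisfies $Kh\le W$. Then the functions $V=A\gamma(\omega(W)+h)$ are moderate with a common bound.*

**Proof:** The functions $V$ are bounded in every $L_s(D)$, $s<d$. As $N_V=I+VR_V$, it suffices to show
$$\|R_Vv\|_r\le C\|v\|_p\qquad\text{for }p_0<p\le2,\ r<p^*. \tag{3.6}$$

*Step 1.* Put $a=d-2$. We first prove (3.6) for $V^0=A_0(W^2\ell(W))^{1/a}$, with arbitrary $A_0>0$.

By (2.1), $\mathcal G\le C(|x-y|^2+t)^{-n/2}$. This majorant decreases in $t$, and its integral over $t>0$ is $C|x-y|^{2-n}$. Hence
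$$Kf(t,x)\le C\int_\Lambda|x-y|^{2-n}(\mathcal Mf)(t,y)\,dy,$$
where $\mathcal Mf\in L_2(D)$ is the Hardy–Littlewood maximal function with respect to $t$. The Hardy–Littlewood–Sobolev inequality on $\Lambda$ gives
$$\|W\|_{2,s_0}<\infty,\qquad\frac1{s_0}=\frac12-\frac{2(1-\alpha)}\nu .$$
The last number is positive exactly under our assumption on $n$. The pair $a$, $s=as_0/2$ meets the requirements of Lemma 2(ii) for $p_0\le p\le2$.

Let $V_k=V^01_{\{W\le k\}}$, $k\ge1$. For each $l$,
$$\|V_k\|_{a,s}^a\le C_l+A_0^a\log(e+k)\,\|W1_{\{W>l\}}\|_{2,s_0}^2 .$$
Choosing $l$ large in (2.8), we find for every $\eta>0$
$$\|R_{V_k}v\|_{p^*}\le C_\eta k^\eta\|v\|_p .$$

Now let $p_0<\tilde p<p$ and $1/d_1=1/\tilde p-1/p^*$. Then $d_1<d$. Since $W\in L_q(D)$ and $q=2d/a$, we have $\|V_{2k}-V_k\|_{d_1}\le Ck^{-\kappa}$ for some $\kappa>0$. The identity
$$R_{V_{2k}}-R_{V_k}=R_{V_{2k}}(V_{2k}-V_k)R_{V_k}$$
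shows that this difference has norm at most $Ck^{2\eta-\kappa}$ from $L_p$ to $L_{\tilde p^*}$. Take $2\eta<\kappa$ and sum over $k=2^i$. As $\tilde p$ may be arbitrarily close to $p$, this proves (3.6) for $V^0$.

*Step 2.* Given $p$ and $r$, choose $\theta>0$ so small that $\bar p=(1-\theta)p>p_0$ and $r<\bar p^*$. Put $P_1=c_0+K(f+h)$, so that $W\le P_1\le2W$. By (3.1) and (3.2) there is $A_0$, independent of $h$, with
$$V\le\theta h/P_1+(1-\theta)V^0.$$

Let $v\ge0$ with $\|v\|_p\le1$, and put $\bar v=v^{1/(1-\theta)}$. By Step 1,
$$P_2=1+R_{V^0}(V^0+\bar v)=1+K(V^0P_2+\bar v)$$
is bounded in $L_r(D)$, and $V^0P_2\in L_1(D)$. Let $P=P_1^\theta P_2^{1-\theta}$. Lemma 1(iii) and $f\ge1$ give
$$P\ge K\big(VP+\theta P/P_1+(1-\theta)P\bar v/P_2\big)\ge K(VP+v).$$
The last step is the inequality between the arithmetic and the geometric mean. Iteration gives $R_Vv\le P$. Finally, $\|P\|_r\le\|2W\|_r^\theta\|P_2\|_r^{1-\theta}\le C$. ∎

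We can now treat the following two sets of assumptions together.

**(A$_0$)** $g$ satisfies (G$_0$).

**(A$_1$)** $g$ satisfies (G$_1$) and (S), and $n\ge4$ in the boundary case, $n\ge5$ in the distributed case.

For two states $w,\tilde w$ put
$$V[w,\tilde w]=C_0\gamma(\hat g(w)+\hat g(\tilde w)).$$
By (3.3) this function majorizes $g'$ between $w$ and $\tilde w$. Hence (2.7) gives
$$|\tilde w-w|\le K\big(V[w,\tilde w]\,|\tilde w-w|+|\tilde u-u|\big). \tag{3.7}$$
By (3.5) and Hölder's inequality, $V[w,\tilde w](\tilde w-w)\in L_p(D)$ for all $p<2$.

**Lemma 5:** *Assume* (A$_0$) *or* (A$_1$).

(i) *Each control has at most one state. The set $\mathcal U$ is open, and it equals $L_2(D)$ under* (S). *The states are locally bounded in $L_q(D)$. Under* (A$_0$) *the mapping $u\mapsto w\in L_q(D)$ is locally Lipschitz.*

(ii) *Every sequence $u_i\to u$ in $\mathcal U$ has a subsequence for which the $V[w,w_i]$ are moderate with a common bound, and $|w|,|w_i|\le C+Kf_i$ with $f_i\ge0$ bounded in $L_2(D)$.*

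**Proof:** *Consequences of* (S). For some $C_2\ge1$ we have $g(\xi)\operatorname{sign}\xi\le C_2(1+|\xi|)-|g(\xi)|$, and the same holds for all $g_k$. Given $0\le u^\sharp\in L_2(D)$, let $W\in L_q(D)$ solve the linear equation
$$W=1+\|w_0\|_{L_\infty}+Kf,\qquad f=C_2(1+W)+u^\sharp.$$
Let $w$ be a state for a control with $|u|\le u^\sharp$. By (2.7) and the Neumann series, first $|w|\le W$, and then
$$|w|+K|g(w)|\le W. \tag{3.8}$$
The same bound holds for the truncated equations. So (C) gives a state for every control, and the states are bounded in $L_q(D)$ for bounded sets of controls.

*Case* (A$_1$). Take two states whose controls are dominated by $u^\sharp$, and put $h=\frac12(|g(w)|+|g(\tilde w)|)$. Lemma 3 gives $V[w,\tilde w]\le A\gamma(\omega(W)+h)$. By (3.5) and (3.8), Lemma 4 applies. Uniqueness now follows from (3.7) and Lemma 2(i). Assertion (ii) follows because a convergent sequence in $L_2(D)$ has a dominated subsequence.

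*Case* (A$_0$). By (3.5) with $p=2$, the norm $\|V[w,\tilde w]\|_d$ is controlled by any bound $M$ for $\|w\|_q$, $\|\tilde w\|_q$, $\|u\|_2$ and $\|\tilde u\|_2$. Thus (3.7) and Lemma 2 give
$$\|\tilde w-w\|_q\le L(M)\|\tilde u-u\|_2. \tag{3.9}$$
This proves uniqueness. The constant can be chosen uniformly for all $g_k$ and all time intervals $(0,\tau)$, $\tau\le T$.

Let $u\in\mathcal U$ have the state $w$. Then $w$ is the state for $g_k$ and the control $u+r_k$, where $r_k=g(w)-g_k(w)$. Since $|r_k|\le2\hat g(w)1_{\{|w|>k\}}$, we have $r_k\to0$ in $L_2(D)$. Put
$$M=1+\|w\|_q+\|u\|_2,\qquad\varepsilon=\min\{1,1/(4L(M))\}.$$

Let $\|v\|_2\le\varepsilon$, take $k$ so large that $\|r_k\|_2\le\varepsilon$, and let $w_k$ be the state for $g_k$ and $u+v$. If the $L_q$-norm of $w_k-w$ over $(0,\tau)\times\Lambda$ is at most $1$, then by (3.9) it is at most $1/2$. Continuity in $\tau$ gives $\|w_k-w\|_q\le1/2$. By (C), the control $u+v$ has a state $\tilde w$ with $\|\tilde w-w\|_q\le1/2$.

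Together with (3.9) this proves (i). For (ii), use Lemma 2(ii) and take $f_i=|g(w)+u|+|g(w_i)+u_i|$. ∎

## 4. Linearization

Our assumptions give no integrability of the negative part of $g'(w)$, so we cannot apply the implicit function theorem. We show instead that the coefficient may be deleted where the state is large, with an error independent of the size of its negative part. Approximating singular coefficients by truncation is a standard device; see VOIGT [16].

By a *solution* of
$$z=K(Bz+v),\qquad v\in L_2(D), \tag{4.1}$$
we mean a function satisfying this equation with $Bz\in L_1(D)$ and $B^+z\in L_{p_1}(D)$.

**Lemma 6:** *Let $B$ be measurable, and let $V=B^+$ be moderate with bound $M$. Let $W=Kf$ with $f\ge0$ and $\|f\|_2\le M$. Suppose that $B_k=B1_{\{W\le k\}}$ is bounded for each $k\ge1$. Then (4.1) has a unique solution $z=Z_Bv$, and*
$$\|Z_Bv\|_Y\le C\|v\|_{p_1},\qquad\|Z_Bv-Z_{B_k}v\|_Y\le Ck^{-\kappa}\|v\|_2. \tag{4.2}$$
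*Here $\kappa>0$ is fixed, and $C$ depends on $B$ and $f$ only through $M$.*

**Proof:** Let $z$ be a solution and put $\varrho=V|z|+|v|$. By (2.7) and Lemma 2(i),
$$|z|+K(B^-|z|)\le K\varrho,\qquad\varrho\le N_V|v|. \tag{4.3}$$
This gives uniqueness and the first estimate. It also gives $K|Bz|\le2K\varrho$.

Let $\|v\|_2\le1$ and $b=1_{\{W>k\}}|Bz|$. On the set $\{W>k\}$ we have
$$Kb\le2K\varrho\le C\sqrt k+2K(\varrho1_{\{\varrho>\sqrt k\}})\le Kf_k,\qquad f_k=Ck^{-1/2}f+2\varrho1_{\{\varrho>\sqrt k\}}.$$
By Lemma 1(ii) this inequality holds everywhere. As $\|\varrho\|_{p_2}\le M$ and $p_1<p_2$, we obtain
$$Kb\le Kf_k,\qquad\|f_k\|_{p_1}\le Ck^{-\kappa}. \tag{4.4}$$

The difference $\zeta=z-Z_{B_k}v$ solves $\zeta=K(B_k\zeta+1_{\{W>k\}}Bz)$. Hence $|\zeta|\le K(B_k^+|\zeta|+f_k)$, and Lemma 2(i) gives $|\zeta|\le KN_Vf_k$. This is the second estimate.

It remains to prove existence. Apply what has been shown to $z_j=Z_{B_j}v$, $j\ge k$. The $z_j$ form a Cauchy sequence in $Y$; let $z$ be the limit. By (4.3) and (2.4),
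$$B_j^+|z_j|\le N_V|v|,\qquad\|B_jz_j\|_1\le2\|N_V|v|\|_1.$$
Hence $B^+z\in L_{p_1}(D)$ and $Bz\in L_1(D)$. By (4.4), $\|z_j-K(B_kz_j+v)\|_Y\le Ck^{-\kappa}$. Letting first $j\to\infty$ and then $k\to\infty$ gives (4.1). ∎

**Theorem 1:** *Assume* (A$_0$) *or* (A$_1$). *Then the control-to-state mapping is continuously Fréchet differentiable from the open set $\mathcal U\subset L_2(D)$ into $Y$. Its derivative at $u$ in the direction $v$ is the unique solution of*
$$z=K(g'(w)z+v).$$

**Proof:** Let $u_i\to u$. It suffices to prove the required limits along a subsequence, which we choose by Lemma 5(ii). Put $W_i=Kf_i$ and
$$B=g'(w),\qquad B^i=\int_0^1g'(w+s(w_i-w))\,ds.$$
Lemma 6 applies to $B$ and to $B^i$, with the function $W_i$ and with constants independent of $i$. We have $w_i-w=Z_{B^i}(u_i-u)$, and in particular $w_i\to w$ in $Y$.

Let $z_1$ and $z_2$ solve (4.1) for the bounded coefficients $B^i1_{\{W_i\le k\}}$ and $B1_{\{W_i\le k\}}$. Then $z_1-z_2$ solves (4.1) for the first coefficient, with $(B^i-B)1_{\{W_i\le k\}}z_2$ in place of $v$. Put $1/s=1/p_1-1/2$. From (4.2) we obtain
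$$\|Z_{B^i}-Z_B\|_{\mathcal L(L_2,Y)}\le Ck^{-\kappa}+C\big\|(B^i-B)1_{\{W_i\le k\}}\big\|_s.$$

On $\{W_i\le k\}$ both states are bounded by $C+k$, and $g'$ is uniformly continuous on bounded intervals. So the last term tends to zero as $i\to\infty$. Since $k$ is arbitrary, $Z_{B^i}\to Z_B$ in norm. This is Fréchet differentiability. The same argument with $g'(w_i)$ in place of $B^i$ proves the continuity of the derivative. ∎

## 5. Necessity of the growth conditions

In this section $g\in C^1(\mathbb R)$ is arbitrary. We shall use a small control to hold the state, on a small cylinder, at a level where $g'$ is large. Perturbations then grow exponentially on that cylinder.

In the boundary case we need the following known estimate (BROWN [5]). Let $\varphi\in C_c^\infty((0,T+1)\times\Gamma)$, and let $\zeta$ solve the heat equation with $\zeta(0)=0$ and boundary values $\varphi$. Then
$$\|\partial\zeta/\partial n\|_{L_2(\Sigma)}^2\le C\big(\|\varphi\|^2+\|\nabla_\Gamma\varphi\|^2+\|D_t^{1/2}\varphi\|^2\big), \tag{5.1}$$
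with the norms of $L_2(\mathbb R\times\Gamma)$ on the right. Note that $\|D_t^{1/2}\varphi\|^2\le\|\varphi\|\,\|\varphi_t\|$.

We say that a quantity depending on the state is *Lipschitz near a regular control* $u^*$ if it is Lipschitz continuous, with respect to $\|\cdot\|_2$, on the regular controls in some $L_2(D)$-ball about $u^*$. Only bounded states enter this definition.

**Lemma 7:** (i) *If $w\in L_q(D)$ is Lipschitz near some regular control, then* (G$_0$) *holds.*

(ii) *If $w\in L_2(D)$ or $w(T)\in L_2(\Omega)$ is Lipschitz near some regular control, then* (G$_1$) *holds.*

**Proof:** Let $L$ be the Lipschitz constant, and let $u$ be a regular control in the open ball, with state $w$. By the implicit function theorem in $L_\infty(D)$, the control $u+\varepsilon v$ is regular for bounded $v$ and small $\varepsilon$. The derivative of its state at $\varepsilon=0$ is
$$z=K(g'(w)z+v). \tag{5.2}$$
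So the relevant norm of $z$ is at most $L\|v\|_2$. By density this holds for all $v\in L_2(D)$.

We may assume that $b^*=g(w^*)+u^*$ belongs to $C_c^\infty(D)$. Indeed, approximate $b^*$ in $L_2(D)$ by uniformly bounded $b_i\in C_c^\infty(D)$. The regular controls $b_i-g(S(\cdot)w_0+Kb_i)$ then converge to $u^*$. Extending $b^*$ by zero, we regard $w^*$ as a smooth function on $(0,T+1]\times\overline\Omega$.

Suppose that (G$_\sigma$) fails, where $\sigma=0$ in (i) and $\sigma=1$ in (ii). By Lemma 3 there is a sequence of levels $\xi$ along which
$$k:=g'(\xi)\to\infty,\qquad|\xi|\to\infty,\qquad\eta:=\gamma(\hat g(\xi))/k\to0.$$
Put $\delta=k^{-1}$ in the boundary case and $\delta=k^{-1/2}$ in the distributed case. Let $\mu\ge2$ be fixed if $\sigma=0$, and let $\mu=8\log k$ if $\sigma=1$. Fix $x_0\in\Lambda$ and put
$$I=(t_1,T),\qquad t_1=T-\mu\delta^2,\qquad O=\{x:|x-x_0|\le R\delta\}.$$
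The constant $R$ is fixed in Step 2.

*Step 1: a small control holds the state at the level $\xi$.* Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $I\times O$ and supported in
$$\{t_1-\delta^2<t<T+\delta^2,\ |x-x_0|<2R\delta\},$$
such that $|\nabla\chi|\le C/\delta$ and $|\chi_t|+|\nabla^2\chi|\le C/\delta^2$. Its support meets $\mathbb R\times\Lambda$ in a set of measure at most $C\mu k^{-d}$. Let $\varphi=\chi(\xi-w^*)$.

There is a bounded $b$ with
$$Kb=\varphi\ \text{ on }D,\qquad\|b\|_2^2\le C\mu\,\xi^2k^{2-d}.$$
In the distributed case take $b=\varphi_t-\Delta\varphi$. In the boundary case take $b=\partial\zeta/\partial n$ from (5.1).

The function $w=w^*+Kb$ is the bounded state of the regular control $u=u^*+b+g(w^*)-g(w)$. On $D$ it lies between $w^*$ and $\xi$, and it equals $\xi$ on $I\times(O\cap\Lambda)$. Hence
$$\|u-u^*\|_2^2\le C\mu\big(\xi^2k^{2-d}+\hat g(\xi)^2k^{-d}\big). \tag{5.3}$$

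By (3.1) and the definition of $\eta$,
$$\xi^2\ell(\xi)\le C(\eta k)^{d-2},\qquad\hat g(\xi)^2\ell(\hat g(\xi))=(\eta k)^d.$$
For $\sigma=0$ it follows at once that (5.3) tends to zero. For $\sigma=1$, either $\xi^2\le k^{(d-2)/2}$ or $\ell(\xi)\ge c\log k$, and in both cases the first term in (5.3) tends to zero. The second term is treated in the same way. So $u$ eventually lies in the ball.

*Step 2: an unstable mode.* Let $H$ be the space of those $\phi\in H^1(\Omega)$ which vanish outside $O$. On $H$ consider the form
$$\mathfrak a(\phi,\psi)=\int_\Omega\nabla\phi\cdot\nabla\psi-k\int_\Lambda\phi\psi.$$
Let $-\lambda_1\le-\lambda_2\le\dots$ be its eigenvalues, with eigenfunctions $\phi_i$ orthonormal in $L_2(\Omega)$ and $\phi_1\ge0$.

After dilation about $x_0$ by the factor $1/\delta$, the coefficient $k$ becomes $1$, and $\Omega$ tends to a half-space or to $\mathbb R^n$, respectively. In both limits the infimum of the Rayleigh quotient is $-1$, as one sees by cutting off $e^{-x_n}$ or the constant $1$. Fix a smooth compactly supported function whose quotient is less than $-1/2$, and let $R$ exceed the radius of its support. For large $k$ we obtain
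$$\lambda_1\ge\tfrac12\delta^{-2},\qquad m:=\int_\Lambda\phi_1^2\ge\lambda_1/k.$$
The second inequality follows from $\mathfrak a(\phi_1,\phi_1)=-\lambda_1$.

*Step 3: growth of the derivative.* Take $v=1_I\phi_1$ in (5.2), so that $\|v\|_2^2=m|I|$. Applying (2.7) to $-z$ shows that $z\ge0$. The solution on $I$ of the parabolic problem for the form $\mathfrak a$, with source $v$ and initial value zero, is
$$\underline z(t)=\sum_i\Big(\int_\Lambda\phi_1\phi_i\Big)\Big(\int_{t_1}^te^{\lambda_i(t-s)}ds\Big)\phi_i.$$

Since $g'(w)=k$ on $I\times(O\cap\Lambda)$, the functions $z$ and $\underline z$ satisfy the same variational equation for test functions in $H$. Testing with $(\underline z-z)^+\in H$ and using Gronwall's inequality gives $z\ge\underline z$.

All terms in the expansion of $\int_\Lambda\underline z(t)\phi_1$ are non-negative. The first is at least $m(e^{\lambda_1(t-t_1)}-1)/k$. Integration over the second half of $I$ yields
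$$\int_Dzv\ge\frac{e^{\mu/4}-1}{2k}\,\|v\|_2^2. \tag{5.4}$$
With $s=\lambda_1|I|\ge\mu/2\ge1$ we also have
$$\|z(T)\|_{L_2(\Omega)}\ge\int_\Omega\underline z(T)\phi_1=m\frac{e^s-1}{\lambda_1}\ge\frac{e^s-1}{\sqrt{ks}}\|v\|_2\ge\frac{e^{\mu/4}}{\sqrt k}\|v\|_2. \tag{5.5}$$

In case (i), Hölder's inequality on the support of $v$ gives
$$\int_Dzv\le C\mu^{1/d}k^{-1}\|z\|_q\|v\|_2.$$
With (5.4) this implies $e^{\mu/4}-1\le CL\mu^{1/d}$, where $C$ is independent of $\mu$. This is false for large $\mu$.

In case (ii) we have $e^{\mu/4}=k^2$. By (5.4) and (5.5), both $\|z\|_2/\|v\|_2$ and $\|z(T)\|_{L_2(\Omega)}/\|v\|_2$ tend to infinity. This is again a contradiction. ∎

We arrive at the two characterizations.

**Theorem 2:** *Consider (1.1) with $n\ge2$ or (1.2) with $n\ge3$. For any $g\in C^1(\mathbb R)$ the following are equivalent.*

(a) *$g$ satisfies* (G$_0$).

(b) *The set $\mathcal U$ is open in $L_2(D)$, the state is unique, and $u\mapsto w$ is locally Lipschitz from $\mathcal U$ into $L_q(D)$.*

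(c) *$w\in L_q(D)$ is Lipschitz near some regular control.*

*If they hold, then $u\mapsto w$ is continuously Fréchet differentiable from $\mathcal U$ into $Y$.*

**Proof:** Lemma 5 shows that (a) implies (b). Since regular controls exist, (b) implies (c). Lemma 7(i) shows that (c) implies (a). The last assertion is Theorem 1. ∎

**Theorem 3:** *Consider (1.1) with $n\ge4$ or (1.2) with $n\ge5$. For $g\in C^1(\mathbb R)$ satisfying* (S) *the following are equivalent.*

(a) *$g$ satisfies* (G$_1$).

(b) *Every $u\in L_2(D)$ has a unique state, and $u\mapsto w$ is continuously Fréchet differentiable from $L_2(D)$ into $Y$.*

(c) *$w\in L_2(D)$ or $w(T)\in L_2(\Omega)$ is Lipschitz near some regular control.*

**Proof:** Lemma 5 and Theorem 1 show that (a) implies (b). A $C^1$-mapping is locally Lipschitz, so (b) implies (c). Lemma 7(ii) shows that (c) implies (a). ∎

**Remark:** The two classes differ. The function
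$$g(\xi)=\sin\int_0^\xi\big(s^2\log(e+|s|)\big)^{1/(d-2)}ds$$
satisfies (S) and (G$_1$), but not (G$_0$).

## 6. Adjoint equation – minimum principle

Consider the problem of minimizing
$$J(u)=\Psi(w)+\int_DF(t,x,u(t,x)) \tag{6.1}$$
over all $u\in\mathcal U$ with values in a given non-empty set $U\subset\mathbb R$. We assume that $\Psi$ is Fréchet differentiable on $Y$. The function $F$ is measurable in $(t,x)$ and continuous in $u$, with $|F|\le F_0(t,x)+Cu^2$ for some $F_0\in L_1(D)$. We do not require $U$ to be bounded or convex, nor $F$ to be convex.

Let $u^0$ be locally optimal in the sense of $L_2(D)$, with state $w^0$. Define $\psi\in L_2(D)$ by
$$\int_D\psi b=\Psi'(w^0)Kb,\qquad b\in L_2(D).$$
Let $K^*$ be the integral operator with the transposed kernel of $K$.

**Theorem 4:** *Assume* (A$_0$) *or* (A$_1$). *Then the adjoint equation*
$$y=\psi+K^*(g'(w^0)y) \tag{6.2}$$
*has exactly one solution $y\in L_{p_2'}(D)$ with $g'(w^0)y\in L_1(D)$. For almost all $(t,x)\in D$,*
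$$y(t,x)u^0(t,x)+F(t,x,u^0(t,x))=\min_{u\in U}\{y(t,x)u+F(t,x,u)\}. \tag{6.3}$$

**Proof:** Put $B=g'(w^0)$ and $V=B^+$. By Lemma 5(ii), applied to a constant sequence, Lemma 6 is applicable with some $W=Kf$. Let $y$ and $y_j$ represent the functionals $\Psi'(w^0)Z_B$ and $\Psi'(w^0)Z_{B_j}$ on $L_2(D)$. By (4.2), $y_j\to y$ in $L_2(D)$, and $y\in L_{p_1'}(D)\subset L_{p_2'}(D)$. The identity $Z_{B_j}(v-B_jKv)=Kv$ gives
$$y_j=\psi+K^*(B_jy_j).$$

To pass to the limit, take $v=|B_j|W\operatorname{sign}y_j$ and $z=Z_{B_j}v$. By (2.7), each of the two functions $\zeta=(\pm z-W)^+$ satisfies
$$\zeta\le K(B_j^+\zeta+2B_j^+W).$$
Lemma 2(i) gives $|z|\le3KN_Vf$. Hence
$$\int_D|B_jy_j|\,W=\Psi'(w^0)z\le C.$$

So the integral of $|B_jy_j|$ over $\{W>k\}$ is at most $C/k$, uniformly in $j$. On $\{W\le k\}$ we have $B_jy_j\to By$ in $L_2$. Therefore $B_jy_j\to By$ in $L_1(D)$, and (6.2) follows.

If $\tilde y$ is the difference of two solutions, then (2.7) with time reversed gives $|\tilde y|\le K^*(V|\tilde y|)$. Iteration yields
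$$\int_D|\tilde y|\le\int_D|\tilde y|\,(VK)^j1.$$
The right-hand side tends to zero, because $N_V1\in L_{p_2}(D)$. This proves uniqueness.

For (6.3) we use rapidly oscillating variations, as in [6, 12]. Let $\tilde u\in L_2(D)$ have values in $U$, and let $0<\theta<1$. Let $E_j$ be the set of those $(t,x)\in D$ for which the fractional part of $jt$ is less than $\theta$. Then $u_j=u^0+1_{E_j}(\tilde u-u^0)$ has values in $U$, and
$$u_j\rightharpoonup u_\theta:=u^0+\theta(\tilde u-u^0),\qquad\|u_j-u^0\|_2^2\to\theta\|\tilde u-u^0\|_2^2.$$

For small $\theta$ and large $j$ we thus have $u_j\in\mathcal U$ and $J(u_j)\ge J(u^0)$. By Lemma 5(i) and (C), the states converge in $Y$ to the state $w_\theta$ of $u_\theta$. Consequently
$$\Psi(w_\theta)-\Psi(w^0)+\theta\int_D\big(F(\cdot,\tilde u)-F(\cdot,u^0)\big)\ge0.$$
Divide by $\theta$ and let $\theta\to0$. Theorem 1 gives
$$\int_D\big\{y(\tilde u-u^0)+F(\cdot,\tilde u)-F(\cdot,u^0)\big\}\ge0.$$

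Finally, let $\tilde u$ equal an element of a countable dense subset of $U$ on an arbitrary measurable set, and $u^0$ elsewhere. Since $F$ is continuous in $u$, this yields (6.3). ∎

**Remark:** In the boundary case let $\Psi(w)=\Phi(w(T))+\Phi_1(w|_Q)+\Phi_2(w|_\Sigma)$, with Fréchet differentiable functionals on $L_2(\Omega)$, $L_2(Q)$ and $L_2(\Sigma)$. Then (6.2) is the variation of constants formula for
$$-y_t=\Delta y+\nabla\Phi_1,\qquad\partial y/\partial n=g'(w^0)y+\nabla\Phi_2,\qquad y(T)=\nabla\Phi.$$
The adjoint system of [14] therefore keeps its form for unbounded states. This applies, for instance, to every non-increasing $g\in C^1(\mathbb R)$, whatever its growth, in every dimension $n\ge2$.
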